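# Sparse, spurious and global: the minimizers of sparse coding under strong noise and outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse coding learns a dictionary by minimizing a non-convex, $\ell^1$-regularized least-squares cost. Gribonval, Jenatton and Bach proved that this cost has a *local* minimum near the reference dictionary, even with some noise and outliers. We prove a growth inequality for the same cost on the whole set of dictionaries with unit-norm atoms. It implies that *every global* minimizer is near the reference dictionary. For $p$ atoms in dimension $m$, coefficients with random signs, and up to logarithmic factors, the sparsity may be of order $m$ instead of $\sqrt m$, and the noise may be $\sqrt m$ times larger. At the earlier noise level, $mp$ signals suffice instead of $mp^3$. We need neither $p\lesssim m^2$ nor a lower bound on the nonzero coefficients. We also determine, up to logarithmic factors, the amount of outliers at which global minimizers break down.

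## I. Introduction

Many signals are well described by a few atoms of a suitable dictionary, and in practice the dictionary is often learned from examples. The standard method minimizes the average Lasso cost of the training signals over all dictionaries with normalized atoms [2], [3]. Training sets are noisy and contain irrelevant signals, so one would like to know what this minimization returns under such conditions.

**Dictionary identifiability.** Gribonval, Jenatton and Bach [1] gave a local answer: with high probability, some local minimum lies near the dictionary that generated the data. This does not exclude that an unrelated dictionary has a smaller cost. Their conclusion asks for a larger region of optimality, larger sparsity levels, more overcompleteness, and the removal of the lower bound on the coefficients. It also suggests convex duality as a tool. We follow that suggestion and address all four points.

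**Contributions and related work.** Without noise, local optimality for the equality-constrained $\ell^1$ criterion was proved for bases in [4] and for overcomplete dictionaries in [5]. For bases, Wu and Yu [6] obtained nearly necessary conditions, and Wang, Wu and Yu [7] proved uniqueness of the sharp local minimum. Schnass [8] handles large noise and sparsity beyond $\sqrt m$, locally and for a different criterion.

Global results are known for noiseless criteria with a volume term [9], [10], and for a population loss with a hard sparsity constraint [11]. Necessary optimality conditions for a nonnegative version of our criterion appear in [12]. Algorithmic guarantees at high sparsity [13]–[15] concern other procedures. We know of no published result that locates the global minimizers of the standard criterion under noise and outliers.

| Reference | Criterion | Overcomplete | Noise | Outliers | Minimum |
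|---|---|---|---|---|---|
| [4], [6], [7] | exact $\ell^1$ | no | no | no | local |
| [5] | exact $\ell^1$ | yes | no | no | local |
| [8] | response | yes | yes | no | local |
| [10] | $\ell^1$ and volume | yes | no | no | global |
| [1] | regularized $\ell^1$ | yes | yes | yes | local |
| **This paper** | regularized $\ell^1$ | yes | yes | yes | **global** |

**Main contributions.** In this list the coefficients are of order one, $\lambda$ is the penalty factor, and logarithmic factors are omitted.

1. We bound the cost from below on the entire constraint set. The analysis in [1] covers a ball of radius $O(\lambda)$.
2. The sparsity $k$ may be of order $m$, and $p$ may be any power of $m$. In [1], $p\lesssim m^2$, and $k\lesssim\sqrt m$ when $p\ge2m$.
3. The noise may have norm $\lambda\sqrt m$, against $\lambda$ in [1]. Its energy may thus exceed that of the signal by a factor $m/k$.
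4. At the noise level of [1], $n=mp$ signals suffice, against $mp^3$.
5. The error remains $O(\lambda)$ with at least $\sqrt m$ times more outliers than in [1]. Breakdown occurs when the total cost of the outliers reaches $\lambda nk/p$, and we prove both directions.

The price is that the coefficient signs must be independent, whereas [1] only needs them uncorrelated.

## II. Problem statement

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms. For a matrix $M$, $M_j$ is its $j$-th column and $\|M\|_{1,2}=\sum_j\|M_j\|$. The submatrix with columns in $J$ is $M_J$. Objects indexed by $J$ are padded with zeros when needed. The pairing $\langle y,z\rangle=y^\top z$ is bilinear, also for complex vectors. The letter $C$ and the symbol $\lesssim$ refer to absolute constants.

### A. Background material on sparse coding

Let $\mathcal D$ be the set of real $m\times p$ matrices $D=[d_1,\dots,d_p]$ with unit columns. For $\lambda>0$, put
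$$f_x(D)=\min_{\beta\in\mathbb R^p}\tfrac12\|x-D\beta\|^2+\lambda\|\beta\|_1 .$$
Sparse coding minimizes over $\mathcal D$ the average $F_X(D)$ of $f_x(D)$ over the columns $x$ of the training set $X$.

Since $\frac12\|x-D\beta\|^2\ge\langle z,x-D\beta\rangle-\frac12\|z\|^2$, we have the weak duality bound
$$f_x(D)\ge\langle z,x\rangle-\tfrac12\|z\|^2\qquad\text{whenever }\|D^\top z\|_\infty\le\lambda. \tag{1}$$

### B. Main objectives

Fix a reference dictionary $D^o=[d^o_1,\dots,d^o_p]\in\mathcal D$. Let $\operatorname{dist}(D)$ be the minimum of $\|D-D^o\|_F$ over permutations and sign changes of the columns of $D$. We want to bound $\operatorname{dist}(D)$ for every $D\in\mathcal D$ with $F_X(D)\le F_X(D^o)$. This covers all global minimizers.

### C. The sparse and the spurious

The training set is $X=[X_{\rm in},X_{\rm out}]$.

**Assumption A (inliers).** The $n$ columns of $X_{\rm in}$ are independent copies of $x=D^o\alpha+\varepsilon$, where:

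- **Support.** $\alpha$ vanishes outside a uniformly random set $J$ of size $k$.
- **Coefficients.** For $j\in J$, $\alpha_j=s_j|\alpha_j|$. The signs $s_j$ are independent and uniform, given $J$ and the magnitudes. The magnitudes may be dependent. They satisfy $|\alpha_j|\le1$ and $\mathbb E[\,|\alpha_j|\mid J]=a>0$.
- **Noise.** $\varepsilon$ is independent of $(J,s,\alpha)$, and its covariance is a multiple of the identity. Moreover $\|\varepsilon\|\le M_\varepsilon$ and $\mathbb Ee^{\langle y,\varepsilon\rangle}\le e^{\sigma^2\|y\|^2/2}$ for all $y$.

The bound $|\alpha_j|\le1$ only fixes the scale. Gaussian noise is covered with $M_\varepsilon=2\sigma\sqrt m$, by conditioning on an event of probability at least $1-ne^{-m/2}$. We write
$$N=\frac{nk}{p},\qquad \pi_\lambda=\frac1k\,\mathbb E\,\#\{j\in J:|\alpha_j|<2\lambda\}$$
for the mean number of inliers that use a given atom and the proportion of small coefficients.

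The *outliers* are arbitrary and may depend on the inliers. We measure them by their **load**
$$\rho=\frac1{\lambda N}\sum_{x\in X_{\rm out}}f_x(D^o).$$

### D. The dictionary

Let $G=(D^o)^\top D^o$ and
$$\mu=\max_{j\ne l}|G_{jl}|,\qquad \gamma_0=\frac kp\,\|D^o\|\,\|G-I\|_F .$$
For coefficients of order one, $\gamma_0$ has the order of the constant $C_{\min}$ that sets the resolution in [1].

If $D^o$ spans $\mathbb R^m$, let $A^o$ be the least eigenvalue of $D^o(D^o)^\top$, and put $\kappa=\sqrt{p/A^o}\ge\sqrt m$. Then every $y$ equals $D^o\beta$ for some $\beta$ with $\|\beta\|_1\le\kappa\|y\|$. Consequently
$$\rho\le\frac{\|X_{\rm out}\|_F^2}{2\lambda N}\ \text{ always},\qquad \rho\le\frac{\kappa\|X_{\rm out}\|_{1,2}}{N}\ \text{ if $D^o$ spans }\mathbb R^m. \tag{2}$$

## III. Main results

Fix $\delta\in(0,1/2)$ and define the logarithmic factors
$$L=\log(mnp/\delta),\qquad \Lambda=KL/a,$$
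where $K$ is a sufficiently large absolute constant.

### A. Stable global identifiability

**Theorem 1 (global growth).** *Suppose that Assumption A and the following conditions hold.*

- *Coherence and sparsity:* $\ \mu\le\Lambda^{-10}$ *and* $k\|D^o\|^2/p\le\Lambda^{-20}$.
- *Noise and regularization:* $\ \max(\Lambda^{10}\sigma,\,M_\varepsilon/\sqrt m)\le\lambda\le a/8$.
- *Sample size:* $\ n\ge\Lambda^{10}\,mp\,\big(1+M_\varepsilon^2/(\lambda k)\big)$.

*Define*
$$\gamma^2=\gamma_0^2+\frac{mp^2}{nk}+p\,\pi_\lambda,\qquad \psi(r)=r^2+\min(r,\,r^2/\lambda).$$
*Then, on an event of probability at least $1-\delta$, every $D\in\mathcal D$ satisfies*
$$F_{X_{\rm in}}(D)-F_{X_{\rm in}}(D^o)\ \ge\ \frac{\lambda k}{p}\Big[\Lambda^{-5}\,\psi(\operatorname{dist}(D))-\Lambda^3\lambda\gamma^2\Big]. \tag{3}$$

Nothing is assumed about the competitor $D$. It may be coherent, ill-conditioned, or have repeated atoms.

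### B. Robustness to outliers

**Theorem 2 (global minimizers).** *On the event of Theorem 1, let $X_{\rm out}$ be arbitrary and let $\hat D\in\mathcal D$ satisfy $F_X(\hat D)\le F_X(D^o)$. Then*
$$\operatorname{dist}(\hat D)\le\min\big\{\sqrt E,\ \max(E,\sqrt{\lambda E})\big\} \tag{4}$$
*with $E=\Lambda^8\lambda\gamma^2+\Lambda^5\rho$.*

*If $D^o$ spans $\mathbb R^m$ and $\kappa\rho\le\Lambda^{-5}/2$, then (4) also holds with $E=\Lambda^{10}\lambda(\gamma^2+\kappa^2\rho^2)$.*

In particular, $\operatorname{dist}(\hat D)\le1/20$ when $\lambda\gamma^2$ and $\rho$ are both at most $\Lambda^{-9}$. The condition on $\rho$ is sharp up to the logarithmic factor.

**Theorem 3 (breakdown).** *On the event of Theorem 1, suppose that $\lambda\gamma^2\le\Lambda^{-3}$. There are $\lceil60N\rceil$ outliers of unit norm, with load $\rho\le90$, for which every global minimizer $\hat D$ of $F_X$ has $\operatorname{dist}(\hat D)>1/20$.*

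### C. Examples and comparison

Here $\tilde O$ hides powers of $\Lambda$.

*1) Examples.* For the union of the canonical and Hadamard bases, the conditions on $D^o$ hold for all $k\le m\Lambda^{-20}$, and $\gamma_0^2=k^2/m$. For such a pair, [1] allows $k=O(m^{1/3})$ with i.i.d. coefficients and $k=O(m^{1/2})$ with peaked ones.

A typical draw from the spherical ensemble with $p\ge m$ has $\mu\lesssim\sqrt{(\log p)/m}$ and $\|D^o\|^2\lesssim p/m$. It is admissible for $k$ up to order $m\Lambda^{-20}$, with $p$ any power of $m$.

*2) Noiseless case.* The sample size condition does not involve $\lambda$, and without outliers (4) gives the error $\tilde O(\lambda(\gamma+\gamma^2))$. The assumptions of [1] imply $\pi_\lambda=0$ and, for coefficients of order one, $\gamma\lesssim1$. In that regime we obtain the radius of [1] up to logarithmic factors, now for all global minimizers.

*3) Stability to noise.* Take Gaussian noise, $\lambda=\Lambda^{10}\sigma$, $\pi_\lambda=0$ and no outliers. The hypotheses give $\gamma^2\le2p\Lambda^{-10}$, so the mean squared error per atom is at most $\Lambda^{-2}$. If either $\gamma=\tilde O(1)$ or $1/\sigma=\tilde O(1)$, then (4) gives
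$$\operatorname{dist}(\hat D)^2=\tilde O\Big(\sigma^2\,\frac{mp^2}{nk}+\sigma^2\gamma_0^2\Big).$$
The first term is the oracle rate. Indeed, least squares with a *known* coefficient matrix $\mathbf A$ has risk $\sigma^2m\operatorname{tr}(\mathbf A\mathbf A^\top)^{-1}\ge\sigma^2mp^2/(nk)$. The second term is the regularization bias already present in [1].

*4) Outliers.* For coefficients of order one, the resolution-independent condition of [1, Theorem 2] requires $\|X_{\rm out}\|_{1,2}\lesssim N/\kappa^3$. By (2), and up to logarithmic factors, our error is still proportional to $\lambda$ at $N/\kappa^2$, and remains small up to $N/\kappa$. Recall that $\kappa\ge\sqrt m$.

## IV. Main steps of the analysis

For each competitor $D$ and almost every inlier, we build a vector $z$ that is admissible in (1). We start from a dual vector for $D^o$, correct it for $D$, count the inliers for which the correction fails, and sum the dual values. The lemmata and propositions of this section are proved in the Appendix.

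Put $\eta=1/\Lambda$ and $\zeta=\eta^{10}$. Since $\|D^o\|^2\ge\max(1,p/m)$, the hypotheses give
$$\eta L=a/K,\qquad k/p\le\zeta^2,\qquad k/m\le\zeta^2,\qquad N\ge mk/\zeta,\qquad L\le m .$$
We use these facts freely. The constants in $C$ and $\lesssim$ do not depend on $K$, which is chosen last. An event is *overwhelming* if it fails with probability at most $Ce^{-10L}$. Sums $\sum_i$ run over the inliers, and we omit the index $i$ from their terms.

A matrix $T$ is *tangent* if $T_j\perp d^o_j$ for all $j$. Let $\Pi$ be the orthogonal projection onto tangent matrices. For a matrix $M$ with $p$ columns, let
$$|M|_*=\max\big(\max_j\|M_j\|,\ \sqrt{k/p}\,\|M\|\big).$$

### A. A balanced dual vector for the reference dictionary

Let $P_J$ project onto the span of $D^o_J$, and put $Q_J=I-P_J$ and $G_J=(D^o_J)^\top D^o_J$. Let $\chi$ be the indicator of $\|G_J-I\|\le\eta^8$. When $\chi=1$, put $H_J=G_J^{-1}$ and $W_J=D^o_JH_J$.

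The usual dual vector has a mean tangential correlation with the coefficients, described by
$$g^{(t)}=\tfrac pk\,\Pi\,\mathbb E[\chi D^o_JH_J^t],\qquad t=1,2 .$$
We cancel its leading part. The idea of doing so comes from Geng, Wang and Wright [5], who adapted the golfing scheme of Gross [17]. Here a single deterministic matrix suffices.

**Lemma 1.** *We have $\|g^{(t)}\|_F\le3\gamma_0$. There is a tangent matrix $Z$ with $|Z|_*\le4\zeta$, $\|Z\|_F\le4\gamma_0$ and*
$$Z-\tfrac pk\,\mathbb E[\chi P_JZ_J]=-g^{(1)}.$$

When $\chi=1$, define
$$\hat\alpha=\alpha+W_J^\top\varepsilon-\lambda H_Js,\qquad u=x-D^o\hat\alpha=Q_J\varepsilon+\lambda W_Js,\qquad b=u+\lambda Q_JZs .$$
The vector $\hat\alpha$ is the closed-form Lasso candidate used in [1], and $(D^o_J)^\top b=\lambda s$. Its signs need not agree with $s$, so we put $\ell=\|\hat\alpha\|_1-\langle s,\hat\alpha\rangle\ge0$.

An inlier is **typical** if $\chi=1$, $\|Z_J\|\le\eta^8$ and $\|\hat\alpha-\alpha\|_\infty\le2\lambda$. In that case $\|\hat\alpha\|_\infty\le2$ and $\|b\|\le2\lambda\sqrt m$.

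**Proposition 1.** *With probability at least $1-Ce^{-7L}$, all inliers are typical and the following hold.*

*(a) Each index lies in at most $2N$ supports, and each pair of distinct indices in at most $C\zeta^2N$. The sums $\Gamma_j=\sum_is_j\hat\alpha_j$ lie in $[aN/2,\,2aN]$.*

*(b) The matrices $\mathbf A,\hat{\mathbf A}$ with columns $\alpha,\hat\alpha$ satisfy $\|\hat{\mathbf A}\|\lesssim\sqrt N$ and $\|\hat{\mathbf A}-\mathbf A\|\lesssim\lambda\sqrt N$.*

*(c) For all $j$ and $y$, $\ \sum_{i:\,j\in J}\langle y,b\rangle^2\lesssim\lambda^2N\big(\langle y,d^o_j\rangle^2+\eta^8\|y\|^2\big)$.*

*(d) $\sum_i\big(\lambda\ell+\|b-u\|^2\big)\lesssim\lambda^2N\gamma^2$.*

*(e) For all tangent $T$, $\ \big|\sum_i\langle b,T\hat\alpha\rangle\big|\lesssim\lambda^2N\gamma_0\|T\|_F+\lambda\sqrt{NmL}\,\|T\|_{1,2}$.*

### B. Decomposition of an arbitrary dictionary

Fix $D\in\mathcal D$ and let $c_j=\max_l|\langle d_l,d^o_j\rangle|$. No unit vector has absolute correlation above $0.8$ with two reference atoms, because $2(0.8)^2>1+\mu$. We can therefore permute and flip the columns of $D$ so that $\langle d_j,d^o_j\rangle=c_j$ whenever $c_j>0.8$. Put
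$$\theta_j=\|d_j-d^o_j\|,\qquad R=\sum_j\min(\theta_j,\eta)^2 .$$
We single out three kinds of indices.

- $B=\{j:\theta_j>\eta\}$ indexes the reference atoms that $D$ misses.
- $B'=\{j\notin B:|\langle d_l,d^o_j\rangle|>0.8\text{ for some }l\in B\}$ indexes the duplicated atoms. Note that $|B'|\le|B|$.
- Take $D-D^o$ and set its columns in $B$ to zero. Let $V$ be the span of the left singular vectors of this matrix with singular value above $\eta\sqrt{p/k}$. Let $P_V$ project onto $V$, put $Q_V=I-P_V$, and let $O=\{j:\|P_Vd^o_j\|>\eta^4\}$.

Put $S_+=B\setminus O$, $S_-=B'\cup O$ and $S=S_+\cup S_-$. Define the base weights
$$\bar w_j=1+\eta^2/4\ \text{ on }S_+,\qquad \bar w_j=1-\eta^2/32\ \text{ on }S_-,\qquad\bar w_j=1\ \text{ off }S .$$
The weights above one are what penalize $D$ for missing an atom.

For $j\notin S$, let
$$\Delta_j=d_j-d^o_j,\qquad \Xi_j=Q_Vd_j-d^o_j .$$
For $j\in S$, let $\Delta_j=\Xi_j=0$.

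Fix once and for all a $(1/n)$-net $\mathcal Y$ of the unit ball of $\mathbb R^m$, contained in that ball, with $|\mathcal Y|\le(3n)^m$. For $l\in S$, choose $y_l\in\mathcal Y$ within $1/n$ of $Q_Vd_l$. The **label** of $D$ is $(S_+,S_-,(y_l)_{l\in S})$.

**Lemma 2.**

*(a) We have $\operatorname{dist}(D)^2\le4R/\eta^2$, $\dim V\le kR/(p\eta^2)$, $\|P_VD^o\|_F^2\le\eta^{18}R$ and $|S|\le3R/\eta^2$. If $R<\eta^2$, then $S=\emptyset$, $\Xi=\Delta=D-D^o$ and $\|\Delta\|_F^2=R$.*

*(b) We have $|\Xi|_*\le2\eta$. Both $M=\Xi$ and $M=\Delta$ satisfy $\|M\|_F^2\le2R$ and $\sum_j\langle M_j,d^o_j\rangle^2\lesssim\eta^2R$.*

*(c) Let $l\in S$. If $j\in S$, then $\bar w_j|\langle y_l,d^o_j\rangle|\le1-\eta^2/32$. If $j\notin S$, then $|\langle y_l,d^o_j\rangle|\le0.81$.*

*(d) On the event of Proposition 1, $\ \sum_j(\bar w_j-1)\Gamma_j+\frac12\sum_{j\notin S}\theta_j^2\Gamma_j\ge aNR/40$.*

### C. Correcting the dual vector

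The next definitions apply to any label, meaning any disjoint sets $S_\pm$ and points $y_l\in\mathcal Y$, and to any *complex* matrix $\Xi$.

For $l\in S$, let $\mathcal H_l=\{j:|\langle y_l,d^o_j\rangle|>\eta^4\}$. By Gershgorin's theorem, $|\mathcal H_l|\eta^8\le1+|\mathcal H_l|\mu$, so $|\mathcal H_l|\le2\eta^{-8}$.

An index $j\in J$ *collides* if it lies in some $\mathcal H_l$ with $|\mathcal H_l\cap J|\ge2$. Define $w\in\mathbb R^J$ by $w_j=0$ if $j$ collides and $w_j=\bar w_j$ otherwise. Let $h_l$ be the vector $(D^o)^\top y_l$ with its entries outside $\mathcal H_l\cap J$ set to zero. Both $w$ and $h_l$ depend only on $J$ and the label.

If $\chi=1$ and $\|\Xi_J\|\le1/2$, put
$$U(v)=v+W_J(I+\Xi_J^\top W_J)^{-1}\big(\lambda(w-1)s-\Xi_J^\top v\big),$$
where products of vectors are entrywise. The inverse has norm at most $3$, and
$$(D^o_J)^\top v=\lambda s\quad\Longrightarrow\quad(D^o_J+\Xi_J)^\top U(v)=\lambda ws. \tag{5}$$

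A typical inlier is **good** for the label and $\Xi$ if $\|\Xi_J\|\le1/4$ and it passes the following tests:
$$\begin{aligned}|\langle d^o_l+\Xi_l,\,U(b)\rangle|&\le\lambda/2&&(l\notin J),\\ |\langle y_l-D^oh_l,\,U(b)\rangle|&\le\lambda\eta^2/100&&(l\in S),\\ |\langle\Xi h_l,\,U(b)\rangle|&\le\lambda/10&&(l\in S).\end{aligned} \tag{6}$$
It is *good for $D$* if it is good for the label and the matrix $\Xi$ of $D$.

**Lemma 3.** *Let an inlier be good for $D$, and let $q=Q_Jq$ be real with $\|q\|\le\eta^3$. Then $z=Q_VU(b+\lambda q)$ satisfies $\|D^\top z\|_\infty\le\lambda$.*

**Proposition 2.** *With probability at least $1-Ce^{-5L}$, simultaneously for all $D\in\mathcal D$, at most $CmR/\eta^4$ typical inliers are not good for $D$.*

For a fixed $D$, the proof uses the random support and signs as in Candès and Plan [16]. Uniformity comes from the Gaussian perturbation argument behind PAC-Bayesian margin bounds [18]. The tests are nonlinear but holomorphic in $\Xi$, which is why we perturb in the complex domain.

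### D. Lower bound on the cost

For a suitable absolute constant $C_0$, define the Huber function and its empirical sum
$$\operatorname{hub}(y)=\max_{\|q\|\le\eta^3}\big(\langle q,y\rangle-C_0\lambda\|q\|^2\big),\qquad\Phi(T)=\sum_i\operatorname{hub}(Q_JT\alpha).$$

**Proposition 3.** *On the events of Propositions 1 and 2, every $D\in\mathcal D$ satisfies, with $T=\Pi\Delta$,*
$$\sum_i\big(f_x(D)-f_x(D^o)\big)\ge\frac{\lambda aNR}{100}+\lambda\Phi(T)-C\lambda\sqrt{NmL}\,\|T\|_{1,2}-C\lambda^2N\gamma^2 .$$

**Proposition 4.** *With probability at least $1-Ce^{-7L}$, for all tangent $T$ and all $\omega\in[0,\eta^4]$,*
$$\Phi(T)\ge\tfrac14KL\sqrt{Nm}\,\|T\|_{1,2}+\tfrac12aN\omega\|T\|_F-C\lambda N\omega^2-C\lambda\Lambda^2mp .$$

The proof of Proposition 4 uses a vector form of the contraction argument that Adamczak [19] applied to dictionary learning.

### E. Proof of Theorem 1

The events of Propositions 1, 2 and 4 hold together with probability at least $1-Ce^{-5L}\ge1-\delta$. Their intersection is the event of the theorem.

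Combine Propositions 3 and 4. For $K$ large, the total coefficient of $\|T\|_{1,2}$ is nonnegative. Also $mp\le N\gamma^2$. Hence, for all $\omega\in[0,\eta^4]$,
$$F_{X_{\rm in}}(D)-F_{X_{\rm in}}(D^o)\ge\frac{\lambda k}p\Big[\frac{aR}{100}+\frac{a\omega}2\|T\|_F-C\lambda\omega^2-\Lambda^3\lambda\gamma^2\Big].$$
Let $r=\operatorname{dist}(D)$, and recall that $a=KL\eta$.

If $R\ge\eta^2$, take $\omega=0$. Lemma 2(a) gives $\psi(r)\le r^2+r\le6R/\eta^2$, so $aR/100\ge\eta^5\psi(r)$.

If $R<\eta^2$, then $r^2\le R$, so $aR/100\ge\eta^5r^2$. Moreover $\|T_j\|^2=\theta_j^2(1-\theta_j^2/4)$, so $\|T\|_F\ge r/2$. Take $\omega=\eta^4\min(1,r/\lambda)$. Then $\lambda\omega\le\eta^4r$, and
$$\frac{a\omega}2\|T\|_F-C\lambda\omega^2\ge\omega r\Big(\frac a4-C\eta^4\Big)\ge\eta^5\min(r,r^2/\lambda).$$
In both cases (3) follows. ∎

### F. Proof of Theorem 2

Let $r=\operatorname{dist}(\hat D)$. The inequality $\psi(r)\le E$ implies (4), so it suffices to bound $\psi(r)$. By (3) and $F_X(\hat D)\le F_X(D^o)$,
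$$\Lambda^{-5}\psi(r)\le\Lambda^3\lambda\gamma^2+\frac1{\lambda N}\sum_{x\in X_{\rm out}}\big(f_x(D^o)-f_x(\hat D)\big). \tag{7}$$
The last term is at most $\rho$, which proves the first claim.

Now suppose that $D^o$ spans $\mathbb R^m$. After a signed permutation, $\hat D=D^o(I+M)$ with $\|M_j\|_1\le\kappa r$ for all $j$. Thus $\hat D\beta=D^o\beta'$ with $\|\beta'\|_1\le(1+\kappa r)\|\beta\|_1$, and
$$f_x(\hat D)\ge\frac{f_x(D^o)}{1+\kappa r}\ge(1-\kappa r)f_x(D^o).$$
So the last term of (7) is at most $\kappa\rho r$. Finally,
$$\kappa\rho r\le\tfrac12\Lambda^{-5}\min(r,r^2/\lambda)+\tfrac12\Lambda^5\lambda\kappa^2\rho^2 .$$
For $r\ge\lambda$ this follows from the hypothesis on $\kappa\rho$. For $r<\lambda$ it is the arithmetic-geometric mean inequality. Substituting in (7) proves the second claim. ∎

### G. Proof of Theorem 3

Let $t=\|d^o_1+d^o_2\|\in[1.4,1.5]$ and $y=(d^o_1+d^o_2)/t$. Take $\lceil60N\rceil$ copies of $y$ as outliers. Since $f_y(D^o)\le2\lambda/t$, we have $\rho\le90$.

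Let $D'$ be $D^o$ with $d^o_1$ replaced by $y$. Then $f_y(D')\le\lambda$. Since $d^o_1=ty-d^o_2$, each inlier satisfies
$$f_x(D')\le\tfrac12\|u\|^2+\lambda\|\hat\alpha\|_1+1.5\lambda|\hat\alpha_1| .$$
By Proposition 2 and Lemma 3 with $D=D^o$, the vector $b$ is admissible in (1) for $D^o$. This gives
$$f_x(D^o)\ge\tfrac12\|u\|^2+\lambda\langle s,\hat\alpha\rangle-\tfrac12\|b-u\|^2 .$$
By Proposition 1(a) and (d), $\sum_i(f_x(D')-f_x(D^o))\le6\lambda N+C\lambda^2N\gamma^2\le7\lambda N$.

Now let $\operatorname{dist}(D)\le1/20$. Then $\|D^\top y\|_\infty\le0.8$. Using $z=1.25\lambda y$ in (1) and $\lambda\le1/8$, we get $f_y(D)\ge1.15\lambda$. By (3), $\sum_i(f_x(D)-f_x(D^o))\ge-\lambda N$. So the total cost of $D$ exceeds that of $D'$ by at least $9\lambda N-8\lambda N>0$, and $D$ is not a global minimizer. ∎

## V. Conclusion and discussion

Under a model with random signs, every dictionary whose cost is at most that of the reference dictionary is close to it. This holds at nearly linear sparsity, with noise that may dominate the signal, and with outliers almost up to the breakdown point.

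The analysis has limits. The powers of $\Lambda$ are large and have not been optimized. The results are therefore meaningful in high dimension, with $\log n$ and $1/a$ at most a small power of $m$. They do not contain those of [1] for small $m$ or for dependent signs. We do not claim that the sample size or the bias term is optimal.

A factor $\kappa$ remains between the breakdown load and the load at which we can prove an error proportional to $\lambda$. Finally, we locate the global minimizers but give no algorithm that finds them.

## Appendix

### A. Probabilistic tools

**(T1)** [20], [21]. Let $Y_i$ be positive semidefinite $d\times d$ matrices of norm at most $\beta$. Suppose they are independent, or sampled uniformly without replacement from a finite family. With $v=\|\mathbb E\sum Y_i\|$ and $t\ge v$,
$$\mathbb P\big(\|\textstyle\sum Y_i\|\ge t\big)\le d\,(ev/t)^{t/\beta}.$$
So if $d\le e^L$, then overwhelmingly $\|\sum Y_i\|\lesssim v+\beta L$. In particular, for a fixed real or complex matrix $M$ with $p$ columns and at most $m$ rows, overwhelmingly
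$$\|M_J\|\lesssim\sqrt L\,|M|_* . \tag{8}$$

**(T2)** [22, Theorem 3.1]. Let $t\in(0,1)$ and $\beta\ge1$. Suppose that
$$\mu\le\frac{t}{2(1+\beta)\log p},\qquad\frac{k\|D^o\|^2}p\le\frac{t^2}{4e^2(1+\beta)\log p}.$$
Then $\mathbb P(\|G_J-I\|\ge t)\le216p^{-\beta}$. The rank assumption of [22] is met by viewing $D^o$ as a map onto its range.

**(T3)** [23]. For fixed vectors $y_j$ and independent uniform signs,
$$\mathbb P\big(\|\textstyle\sum s_jy_j\|\ge t\big)\le2\exp\big(-t^2/(2\textstyle\sum\|y_j\|^2)\big).$$
For independent centered random vectors $Y_i$ with $\|Y_i\|\le\beta$ and $\sum\mathbb E\|Y_i\|^2\le v$,
$$\mathbb P\big(\|\textstyle\sum Y_i\|\ge t\big)\le2\exp\big(-t^2/(2v+2\beta t/3)\big).$$

**(T4)** [24]. Let $\varphi_i:\mathbb R^m\to\mathbb R$ be $1$-Lipschitz. Let $\epsilon_i$ be independent uniform signs and $\xi_i$ independent uniform sign vectors. With suprema over any bounded set of tuples $(y_1,\dots,y_n)$,
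$$\mathbb E\sup\textstyle\sum\epsilon_i\varphi_i(y_i)\le\sqrt2\,\mathbb E\sup\textstyle\sum\langle\xi_i,y_i\rangle .$$

**(T5)** [25]. Let $Y=\sup_\varphi\sum_{i\le n}(\mathbb E\varphi(x_i)-\varphi(x_i))$ for i.i.d. $x_i$ and a separable class of functions bounded by $\beta$, with variance at most $v$. Then $Y\lesssim\mathbb EY+\sqrt{nvt}+\beta t$ with probability at least $1-e^{-t}$.

### B. Proof of Lemma 1

For a unit vector $y$, the uniformity of $J$ gives
$$\mathbb E\|(D^o_J)^\top y\|^2\le\zeta^2,\qquad\mathbb E\big[\|(D^o_J)^\top y\|^2\mid j\in J\big]\le\tfrac kp\|D^o\|^2\le\zeta^2\ \text{ if }y\perp d^o_j . \tag{9}$$
When $\chi=1$, we have $\|H_J\|\le1.01$ and $\|P_Jy\|^2\le2\|(D^o_J)^\top y\|^2$.

*Bounds on $g^{(t)}$.* Let $y\perp d^o_j$ be a unit vector. When $\chi=1$ and $j\in J$,
$$|\langle y,[D^o_JH_J^t]_j\rangle|=|\langle(D^o_J)^\top y,[H_J^t-I]_j\rangle|\le3\|(D^o_J)^\top y\|\,\|[G_J-I]_j\| .$$
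Also $\mathbb E[\|[G_J-I]_j\|^2\mid j\in J]\le\frac kp\|[G-I]_j\|^2$. By Cauchy–Schwarz and (9),
$$\|g^{(t)}_j\|\le3\tfrac kp\|D^o\|\,\|[G-I]_j\|\le3\zeta^2 .$$
The first inequality gives $\|g^{(t)}\|_F\le3\gamma_0$.

For unit vectors $y$ and $v$,
$$\mathbb E|\chi\,y^\top W_Jv_J|\le2\,\mathbb E\|(D^o_J)^\top y\|\|v_J\|\le2\zeta\sqrt{k/p}.$$
Moreover $\frac pk\mathbb E[\chi W_J]-g^{(1)}$ has columns $\mathbb P(\chi=1\mid j\in J)\,d^o_j$, so its norm is at most $\|D^o\|\le\zeta\sqrt{p/k}$. Hence $|g^{(1)}|_*\le3\zeta$.

*A contraction.* For tangent $M$, put $\mathcal PM=\frac pk\mathbb E[\chi P_JM_J]$. Its $j$-th column is $\mathbb E[\chi P_JM_j\mid j\in J]$. This column is orthogonal to $d^o_j$, and by (9) its norm is at most $2\zeta^2\|M_j\|$.

For a unit vector $v$,
$$\mathbb E\|M_Jv_J\|^2\le\tfrac kp\sum_jv_j^2\|M_j\|^2+\tfrac{k^2}{p^2}\|Mv\|^2\le2\tfrac kp|M|_*^2 .$$
By Cauchy–Schwarz and (9), $\|\mathcal PM\|\le2\zeta\sqrt{p/k}\,|M|_*$. So $\mathcal P$ contracts both $|\cdot|_*$ and $\|\cdot\|_F$ by a factor $2\zeta$. The matrix $Z=-\sum_{t\ge0}\mathcal P^tg^{(1)}$ has the required properties. ∎

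### C. Proof of Proposition 1

*Typicality.* By (T2) with $t=\eta^8$ and $\beta=10L/\log p$, overwhelmingly $\chi=1$. By (8), overwhelmingly $\|Z_J\|\le\eta^8$. Given such a $J$, each entry of
$$\hat\alpha-\alpha+\lambda s=W_J^\top\varepsilon-\lambda(H_J-I)s$$
is sub-Gaussian with parameter $\lesssim\lambda\eta^8$. So each inlier is overwhelmingly typical.

Below, terms involving $\hat\alpha$, $b$ or $Z$ are multiplied by the indicator of typicality. This changes nothing when all inliers are typical. The union bound is over at most $Ce^{3L}$ overwhelming events.

*(a)* Since $aN\ge KL$, scalar Chernoff bounds show that $j$ lies in at most $1.1N$ supports and that $\sum_i|\alpha_j|\in[0.9aN,1.1aN]$. Then $|\Gamma_j-\sum_i|\alpha_j||\le2.2\lambda N\le0.3aN$. By (T1), a pair lies in $\lesssim nk^2/p^2+L\lesssim\zeta^2N$ supports.

*(b)* The vectors $\alpha$ and $(\hat\alpha-\alpha)/\lambda$ have squared norm at most $4k$ and second moment matrix $\preceq C\frac kpI$. Apply (T1) and $kL\le N$.

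*(c)* Given $J$ with $\chi=1$ and $\|Z_J\|\le\eta^8$,
$$\mathbb E[\langle y,b\rangle^2\mid J]\lesssim\lambda^2\big(\eta^{16}\|y\|^2+\|(D^o_J)^\top y\|^2\big).$$
Average using (9), and apply (T1) on the orthogonal complement of $d^o_j$. For all $y\perp d^o_j$ this gives
$$\sum_{i:\,j\in J}\langle y,b\rangle^2\lesssim\lambda^2(N\eta^{16}+mL)\|y\|^2\lesssim\lambda^2N\eta^8\|y\|^2 .$$
For the component along $d^o_j$, use $|\langle d^o_j,b\rangle|=\lambda$ and (a).

*(d)* An index contributes to $\ell$ only if $|\alpha_j|<2\lambda$, and it then contributes at most $4\lambda$. By (T1), $\sum_i\ell\lesssim\lambda(Np\pi_\lambda+kL)$.

Next, $\|b-u\|\le\lambda\|Zs\|$. Here $\|Zs\|^2\le k$ for typical inliers, and $\mathbb E\|Zs\|^2=\frac kp\|Z\|_F^2$. So $\sum_i\|b-u\|^2\lesssim\lambda^2(N\gamma_0^2+kL)$. Finally, $kL\le mp\le N\gamma^2$.

*(e)* The noise is white and $Q_JW_J=0$, so the term quadratic in $\varepsilon$ has mean zero. Therefore
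$$\mathbb E[\chi\,b\hat\alpha^\top]=\lambda\,\mathbb E\big[\chi(W_J+Q_JZ_J)(aI-\lambda H_J)\big].$$
By Lemma 1, the tangent part of this matrix is
$$-\lambda a\,\mathbb E[(1-\chi)Z_J]-\lambda^2\tfrac kp\,g^{(2)}-\lambda^2\,\Pi\,\mathbb E[\chi Q_JZ_JH_J].$$
The first term has columns of norm $\lesssim\lambda/n$. The other two have inner product $\lesssim\lambda^2\frac kp\gamma_0\|T\|_F$ with $T$ in absolute value, because $\mathbb E\|T_J\|_F\|Z_J\|_F\le\frac kp\|T\|_F\|Z\|_F$.

When $\chi=1$, we always have $\|b\|\,\|\hat\alpha\|_\infty\lesssim\lambda m^{3/2}$. So replacing $\chi$ by the indicator of typicality changes each column of the expectation by $\lesssim\lambda/n$.

After this replacement, the vectors $\hat\alpha_jb$ have norm at most $4\lambda\sqrt m$ and vanish unless $j\in J$. By (T3), each column of $\sum_ib\hat\alpha^\top$ is overwhelmingly within $C\lambda\sqrt{NmL}$ of its mean. Pairing with $T$ proves (e). ∎

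### D. Proof of Lemma 2

*(a)* The first bound follows from $\theta_j\le2$. The matrix defining $V$ has squared Frobenius norm at most $R$, which bounds $\dim V$. Hence
$$\|P_VD^o\|_F^2\le\|D^o\|^2\dim V\le\eta^{18}R,\qquad|O|\le\eta^{10}R .$$
Since $|B'|\le|B|\le R/\eta^2$, we get $|S|\le3R/\eta^2$. If $R<\eta^2$, then $B=\emptyset$ and $V=\{0\}$, and the remaining claims follow.

*(b)* For $j\notin S$, $\Xi_j=Q_V\Delta_j-P_Vd^o_j$ is an orthogonal decomposition. So $\|\Xi_j\|\le\eta+\eta^4$ and $\|\Xi\|_F^2\le2R$. The definition of $V$ gives $\|\Xi\|\le(\eta+\zeta)\sqrt{p/k}$. Finally,
$$\langle\Delta_j,d^o_j\rangle=-\theta_j^2/2,\qquad\langle\Xi_j,d^o_j\rangle=-\theta_j^2/2-\langle d_j,P_Vd^o_j\rangle .$$
Square and sum, using $\theta_j\le\eta$ and (a).

*(c)* For $j\in S_-$, use $\|y_l\|\le1$. For $j\notin O$, we have $|\langle y_l,d^o_j\rangle|\le|\langle d_l,d^o_j\rangle|+2\eta^4$.

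If $j\in S_+$, then $c_j\le1-\eta^2/2$, and $(1+\eta^2/4)(1-\eta^2/2+2\eta^4)\le1-\eta^2/32$.

If $j\notin S$, then $l\ne j$. For $l\in B$ we have $|\langle d_l,d^o_j\rangle|\le0.8$, because $j\notin B\cup B'$. For $l\notin B$ we have $|\langle d_l,d^o_j\rangle|\le\mu+\eta$.

*(d)* The left-hand side is at least
$$aN\Big[\frac{\eta^2}8(|B|-|O|)-\frac{\eta^2}{16}(|B|+|O|)+\frac14\sum_{j\notin S}\theta_j^2\Big].$$
Since $R\le\sum_{j\notin S}\theta_j^2+\eta^2(2|B|+|O|)$, the bracket is at least $R/32-\eta^2|O|/4\ge R/40$. ∎

### E. Proof of Lemma 3

Write $\tilde b=U(b)$ and $\tilde v=U(b+\lambda q)$. Then $\|\tilde v-\tilde b\|\lesssim\lambda\eta^3$, $\|\tilde b\|\lesssim\lambda\sqrt m$, and $\langle d_l,z\rangle=\langle Q_Vd_l,\tilde v\rangle$.

Let $l\notin S$, so that $Q_Vd_l=d^o_l+\Xi_l$. If $l\in J$, then (5) gives $|\langle d_l,z\rangle|=\lambda w_l\le\lambda$. If $l\notin J$, the first test gives $|\langle d_l,z\rangle|\le\lambda/2+C\lambda\eta^3\le\lambda$.

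Let $l\in S$. Since $\sqrt m/n\le\eta^3$, we have $|\langle d_l,z\rangle-\langle y_l,\tilde b\rangle|\lesssim\lambda\eta^3$. By (5),
$$\langle y_l,\tilde b\rangle=\langle y_l-D^oh_l,\tilde b\rangle+\lambda\langle h_l,ws\rangle-\langle\Xi h_l,\tilde b\rangle .$$
There are two cases.

- Suppose $\mathcal H_l\cap J=\{j\}$ with $j\in S$. Then $\Xi h_l=0$, and Lemma 2(c) gives $|\langle y_l,\tilde b\rangle|\le\lambda(1-\eta^2/32+\eta^2/100)$.
- Otherwise $\mathcal H_l\cap J$ is empty, or is a single index outside $S$, or consists of colliding indices. Then $|\langle h_l,ws\rangle|\le0.81$, and $|\langle y_l,\tilde b\rangle|\le0.92\lambda$.

In both cases the margin absorbs $C\lambda\eta^3$. ∎

### F. Proof of Proposition 2

Call an inlier *unsafe* for a label and a complex $\Xi$ if it is typical and either $\|\Xi_J\|>1/8$ or some quantity in (6) exceeds half of its threshold.

**Step 1: a fixed label and a fixed $\Xi$ with $|\Xi|_*\le3\eta$.** We show that an inlier is unsafe with probability at most $Cpe^{-10L}$.

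Apply (8) to $\Xi$, to the rows of $G-I$, and to the rows $y_l^\top D^o$ with their entries in $\mathcal H_l$ set to zero. Outside an event of probability $Cpe^{-10L}$,
$$\|\Xi_J\|\lesssim\eta\sqrt L,\qquad\|(D^o_J)^\top d^o_l\|\lesssim\zeta\sqrt L\ \ (l\notin J),\qquad\|(D^o_J)^\top y_l-h_l\|\lesssim\eta^4\sqrt L\ \ (l\in S).$$
Fix such a $J$. We may assume $\chi=1$ and $\|Z_J\|\le\eta^8$, since otherwise the inlier is not typical. With $M=W_J(I+\Xi_J^\top W_J)^{-1}$, direct substitution gives
$$U(b)=(I-M\Xi_J^\top)\,Q_J(\varepsilon+\lambda Zs)+\lambda M(ws).$$
This is linear in $(\varepsilon,s)$. So for any $y$ determined by $J$, sub-Gaussian tail bounds for the real and imaginary parts give, overwhelmingly,
$$|\langle y,U(b)\rangle|\lesssim\lambda\sqrt L\,\big(\|(D^o_J)^\top y\|+\eta^8\|y\|\big).$$
We have $\|h_l\|\le2$ and
$$(D^o_J)^\top(y_l-D^oh_l)=\big((D^o_J)^\top y_l-h_l\big)-(G_J-I)h_l .$$
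The three quantities in (6) are therefore $\lesssim\lambda\eta L$, $\lesssim\lambda\eta^4L$ and $\lesssim\lambda\eta L$. For $K$ large, they are below half of their thresholds, and $\|\Xi_J\|\le1/8$. A union bound over the at most $3p$ tests completes this step.

**Step 2: change of measure.** Draw a random label as follows. Independently for each $l$, put $l\in S$ with probability $1/p$. In that case choose its class $S_\pm$ and its point $y_l\in\mathcal Y$ uniformly. Each label has probability at least $\frac14(2p|\mathcal Y|)^{-|S|}$.

Independently, let $\Omega\in\mathbb C^{m\times p}$ have density proportional to $\exp(-\|\Omega\|_F^2/\nu^2)$, where $\nu^2=\eta^2/(C_1m)$. Let $\mathsf P$ be the joint law of the label and $\Omega$.

For a label and a matrix $\Xi'$, let $Y$ be the number of unsafe inliers if $|\Xi'|_*\le3\eta$, and let $Y=0$ otherwise. By Step 1 and independence, the expectation of $e^Y$ over the data is at most $(1+Cpe^{-10L})^n\le2$. By Fubini's theorem and Markov's inequality, $\int e^Y\,d\mathsf P\le2e^{5L}$ with probability at least $1-e^{-5L}$.

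On this event, the Donsker–Varadhan inequality gives, for every probability measure $\mathsf Q$,
$$\int Y\,d\mathsf Q\le\mathrm{KL}(\mathsf Q\|\mathsf P)+6L . \tag{10}$$

Fix the data. Let $\mathcal G$ be the event that $|\Omega|_*\le\eta$ and $\|\Omega_J\|\le\eta$ for all $n$ supports. A standard real Gaussian $m\times d$ matrix has norm above $\sqrt m+\sqrt d+t$ with probability at most $e^{-t^2/2}$. Since $k,L\le m$, we get $\mathbb P(\mathcal G)\ge1/2$ for a large absolute constant $C_1$. The law of $\Omega$ given $\mathcal G$ is invariant under multiplication by unit complex numbers.

Given $D$, let $\mathsf Q$ be the law of the pair formed by the label of $D$ and $\Xi+\Omega$, with $\Omega$ conditioned on $\mathcal G$. Then $|\Xi+\Omega|_*\le3\eta$. By symmetry, the cross term in $\|\Xi+\Omega\|_F^2$ has mean zero. So Lemma 2 gives
$$\mathrm{KL}(\mathsf Q\|\mathsf P)\le\log8+|S|\log(2p|\mathcal Y|)+\|\Xi\|_F^2/\nu^2\lesssim1+mLR/\eta^2 . \tag{11}$$

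**Step 3: removing the perturbation.** We claim that a typical inlier that is not good for $D$ is unsafe with $\mathsf Q$-probability at least $1/(2L)$.

If $\|\Xi_J\|>1/4$, then $\|(\Xi+\Omega)_J\|>1/8$ on all of $\mathcal G$, and the claim holds.

Otherwise one of the pairings in (6), viewed as a function $\phi$ of $\Xi$, exceeds its threshold $t$ in modulus. For $\Omega\in\mathcal G$, the function $\tau\mapsto\phi(\Xi+\tau\Omega)$ is holomorphic near the closed unit disc. On that disc it is bounded by $C\lambda\sqrt m\le e^Lt$.

Let $\beta$ be the conditional probability, given $\mathcal G$, that $|\phi(\Xi+\Omega)|>t/2$. Subharmonicity of $\log|\phi|$ and rotation invariance give
$$\log t<\log|\phi(\Xi)|\le\mathbb E\big[\log|\phi(\Xi+\Omega)|\mid\mathcal G\big]\le\log(t/2)+\beta(L+\log2).$$
Hence $\beta\ge1/(2L)$, which proves the claim.

By (10) and (11), the number of typical inliers that are not good for $D$ is $\lesssim L^2(1+mR/\eta^2)$. For $R\ge\eta^2/m$, this is $\lesssim mR/\eta^4$.

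**Step 4: the case $R<\eta^2/m$.** By Step 1, with probability at least $1-Cnpe^{-10L}$, no inlier is unsafe for the empty label and the zero matrix. So every typical inlier has $|\langle d^o_l,b\rangle|\le\lambda/4$ for $l\notin J$.

If $R<\eta^2/m$, then $S=\emptyset$, $w=1$ and $\|\Xi\|\le\eta/\sqrt m$. Hence $\|U(b)-b\|\lesssim\lambda\eta$ and $|\langle\Xi_l,U(b)\rangle|\lesssim\lambda\eta$. Every typical inlier is then good for $D$. ∎

### G. Proof of Proposition 3

For each inlier, choose any $q=Q_Jq$ with $\|q\|\le\eta^3$, and put $v=b+\lambda q$. Define a main term and an error term by
$$\mathsf m=\lambda\langle(w-1)s,\hat\alpha\rangle-\langle v,\Delta\hat\alpha\rangle,\qquad\mathsf e=\lambda\|w-1\|+\|\Xi_J^\top v\|+\|\Delta_J^\top v\|+\|P_Vv\| .$$

**Step 1: the error terms.** We show that
$$\sum_i\mathsf e^2\lesssim\lambda^2\eta^2NR . \tag{12}$$
By Proposition 1(a), the total number of colliding indices over all inliers is
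$$\lesssim\sum_{l\in S}|\mathcal H_l|^2\zeta^2N\lesssim\eta^4N|S|\lesssim\eta^2NR . \tag{13}$$
Since $|\bar w_j-1|\le\eta^2$ on $S$, this gives $\sum_i\|w-1\|^2\lesssim\eta^2NR$.

For $M\in\{\Xi,\Delta\}$, Proposition 1(a), (c) and Lemma 2(b) give
$$\sum_i\|M_J^\top v\|^2\lesssim\lambda^2N\sum_j\big(\langle M_j,d^o_j\rangle^2+\eta^6\|M_j\|^2\big)\lesssim\lambda^2\eta^2NR .$$

For a unit vector $y$, sum Proposition 1(c) over $j$ and divide by $k$. This gives $\sum_i\langle y,b\rangle^2\lesssim\lambda^2n\eta^8$. Therefore
$$\sum_i\|P_Vv\|^2\lesssim\lambda^2n\eta^6\dim V\le\lambda^2\eta^4NR ,$$
and (12) follows.

**Step 2: good inliers.** Put $\tilde v=U(v)$ and $z=Q_V\tilde v$. Then $\|\tilde v-v\|\lesssim\mathsf e$, so $\|z-v\|\lesssim\mathsf e$ and $\|P_V\tilde v\|\lesssim\mathsf e$.

By Lemma 3, $z$ is admissible in (1). We also have $x=D^o\hat\alpha+u$ and $f_x(D^o)\le\frac12\|u\|^2+\lambda\|\hat\alpha\|_1$. Hence
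$$f_x(D)-f_x(D^o)\ge\langle z,D^o\hat\alpha\rangle-\lambda\langle s,\hat\alpha\rangle-\tfrac12\|z-u\|^2-\lambda\ell .$$
For $j\in J$, (5) gives
$$\langle z,d^o_j\rangle=\lambda w_js_j-\begin{cases}\langle z,\Delta_j\rangle,&j\notin S,\\ \langle P_V\tilde v,P_Vd^o_j\rangle,&j\in S.\end{cases}$$
Let $\Theta$ be $P_VD^o$ with its columns outside $S$ set to zero. Then $\|\Theta\|_F^2\le R$, and
$$f_x(D)-f_x(D^o)\ge\mathsf m-C\mathsf e\,(\|\Delta\hat\alpha\|+\|\Theta\hat\alpha\|)-C\mathsf e^2-\|v-u\|^2-\lambda\ell .$$
By Proposition 1(b), $\sum_i(\|\Delta\hat\alpha\|^2+\|\Theta\hat\alpha\|^2)\lesssim NR$. By (12) and Cauchy–Schwarz, the terms containing $\mathsf e$ sum to at most $C\lambda\eta NR$.

**Step 3: the other inliers.** We have $f_x(D)\ge0$ and $f_x(D^o)\le\lambda k+M_\varepsilon^2/2$. Also $|\mathsf m|\le2\sqrt k\,\mathsf e\le\lambda k+\mathsf e^2/\lambda$. So
$$f_x(D)-f_x(D^o)\ge\mathsf m-2(\lambda k+M_\varepsilon^2)-\mathsf e^2/\lambda .$$
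The sample size condition reads $m(\lambda k+M_\varepsilon^2)\le\eta^{10}\lambda N$. By Proposition 2 and (12), the total loss from these inliers is $\lesssim\lambda\eta^2NR$.

**Step 4: the main terms.** For $j\notin S$, we have $\Delta_j=T_j-\frac12\theta_j^2d^o_j$. For $j\in J$, we have $\langle v,d^o_j\rangle=\lambda s_j$. By (13) and Lemma 2(d),
$$\sum_i\mathsf m\ge\frac{\lambda aNR}{40}-C\lambda\eta^2NR-\sum_i\langle v,T\hat\alpha\rangle .$$
Now combine Steps 2–4. Use $\eta\le a/K$, Proposition 1(d), and $\|v-u\|^2\le2\|b-u\|^2+2\lambda^2\|q\|^2$. This gives
$$\sum_i\big(f_x(D)-f_x(D^o)\big)\ge\frac{\lambda aNR}{50}-\sum_i\langle b+\lambda q,T\hat\alpha\rangle-2\lambda^2\sum_i\|q\|^2-C\lambda^2N\gamma^2 .$$
Since $\|T\|_F^2\le R$, Proposition 1(e) and (b) give
$$\sum_i\langle b,T\hat\alpha\rangle\le\frac{\lambda^2NR}{100}+C\lambda^2N\gamma_0^2+C\lambda\sqrt{NmL}\,\|T\|_{1,2},$$
$$\lambda\sum_i\langle q,T(\hat\alpha-\alpha)\rangle\le\frac{\lambda^2NR}{100}+C\lambda^2\sum_i\|q\|^2 .$$
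As $\lambda\le a/8$, at least $\lambda aNR/100$ of the leading term remains. The terms that still involve $q$ are
$$\lambda\sum_i\big(-\langle q,Q_JT\alpha\rangle-C_0\lambda\|q\|^2\big)$$
for an absolute constant $C_0$. Over the ball $\|q\|\le\eta^3$, each summand is maximized by a multiple of $Q_JT\alpha$, which is an allowed choice of $q$. With these choices the expression equals $\lambda\Phi(T)$. ∎

### H. Proof of Proposition 4

The function $\operatorname{hub}$ is convex, nonnegative and $1$-Lipschitz, and
$$\eta^3\|y\|-C_0\lambda\le\operatorname{hub}(y)\le\eta^3\|y\| . \tag{14}$$

**Step 1: uniform deviation.** We show that, with the stated probability, all $T$ satisfy
$$\mathbb E\Phi(T)-\Phi(T)\lesssim\sqrt{NmL}\,\big(\|T\|_{1,2}+\lambda/n\big). \tag{15}$$
Consider the ball $\|T\|_{1,2}\le t$. By symmetrization, (T4) and (T3),
$$\mathbb E\sup_T\big(\mathbb E\Phi(T)-\Phi(T)\big)\le2\sqrt2\,t\;\mathbb E\max_j\Big\|\sum_i\alpha_j\xi_i\Big\|\lesssim t\sqrt{NmL}.$$
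On this ball the summands of $\Phi$ are bounded by $t$ and have second moment at most $t^2k/p$. By (T5), the supremum is overwhelmingly $\lesssim t\sqrt{NmL}$.

A union bound over the $O(L)$ radii $t=2^j\lambda/n\le2\lambda n$, $j\ge0$, proves (15) for $\|T\|_{1,2}\le\lambda n$.

For larger $T$, put $\tau=\lambda n/\|T\|_{1,2}<1$. Convexity gives $\Phi(T)\ge\Phi(\tau T)/\tau$. By (14), $\mathbb E\Phi(\tau T)/\tau\ge\mathbb E\Phi(T)-C_0\|T\|_{1,2}$. So (15) for $\tau T$ implies (15) for $T$.

**Step 2: the expectation.** Let $T\ne0$ be tangent, and put $\omega_0=\Lambda\sqrt{m/N}$. Then $\omega_0\sqrt k\le\eta^4$. Define a tangent matrix $Y$ by
$$Y_j=\Big(\frac{\omega_0}{\|T_j\|}+\frac{\omega}{\|T\|_F}\Big)T_j\ \text{ if }T_j\neq0,\qquad Y_j=0\ \text{ otherwise}.$$
For every $J$ we have $\|Y_J\|_F\le2\eta^4$. By (T3), overwhelmingly $\|Ys\|\le\eta^3$.

In the definition of $\operatorname{hub}$, take $q=Q_JYs$ when $\|Ys\|\le\eta^3$, and $q=0$ otherwise. Since $|\langle Q_JYs,T\alpha\rangle|\le\sqrt k\,\|T\|_{1,2}$, we get
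$$\mathbb E\Phi(T)\ge n\,\mathbb E\langle Q_JYs,T\alpha\rangle-\|T\|_{1,2}-C_0\lambda N\|Y\|_F^2 .$$
By (9),
$$\mathbb E\big[\|P_JT_j\|^2\mid j\in J\big]\le\big(2\zeta^2+Cpe^{-10L}\big)\|T_j\|^2\le\tfrac12\|T_j\|^2 .$$
Averaging over the signs and magnitudes therefore gives
$$n\,\mathbb E\langle Q_JYs,T\alpha\rangle=aN\sum_j\mathbb E\big[\langle Q_JY_j,T_j\rangle\mid j\in J\big]\ge\frac{aN}2\big(\omega_0\|T\|_{1,2}+\omega\|T\|_F\big).$$
Finally, $aN\omega_0=KL\sqrt{Nm}$ and $N\|Y\|_F^2\le2\Lambda^2mp+2N\omega^2$. Combining these bounds with (15), using $\sqrt{NmL}\le n$ and taking $K$ large, proves the proposition. ∎
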